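# Gaussian graphical models under weak network cohesion: exact exponents and a Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations linked by a network often have different means, and this variation distorts the conditional dependence graph of the variables. Existing guarantees remove the distortion by estimating the means, and require linked nodes to have nearly equal means. Here we determine how much cohesion is needed. Consider a sparse latent position network with $n$ nodes, an unknown kernel and degree $d$, in which each component of the mean has correlation at least $\lambda$ across an edge. We prove that for growing $d$, the minimax error for the precision matrix and the strength of the weakest recoverable edge are both $n^{-\gamma+o(1)}$, where
$$\gamma=\frac2\pi\arctan\Big(\min\{1,\lambda^2d\}^{1/4}\Big).$$
The exponent for i.i.d. data is therefore attainable exactly down to the Kesten–Stigum threshold $\lambda^2d=1$. For a general cohesion spectrum, $\gamma$ is half the escape probability of a planar Brownian motion. One estimator attains all these exponents without knowing the kernel or the spectrum. The lower bound holds even when the kernel is known.

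## 1 Introduction

Network-linked data consist of measurements on individuals together with a record of their relationships. Linked individuals tend to share unobserved traits, a phenomenon called network cohesion or latent homophily. Such traits can shift several measurements at once and make unrelated variables look dependent. The network carries information about the traits, so it may help to remove this effect.

The Gaussian graphical model gives a precise setting for the question. Two variables are conditionally independent when the corresponding entry of the precision matrix $\Theta=\Sigma^{-1}$ is zero. With $n$ i.i.d. observations on $p$ variables, and under standard conditions, $\Theta$ can be estimated with entrywise error of order $\sqrt{\log p/n}$ (Ravikumar et al., 2011; Cai et al., 2011).

Li, Qian, Levina and Zhu (2020) allowed each observation its own mean. They estimated the means by smoothing over the network and applied the graphical lasso to the residuals. Their cohesion condition implies $\mu^TL\mu\le n^{-1/3}\bar d\,\|\mu\|^2$ for every column $\mu$ of the mean matrix, where $L$ is the Laplacian and $\bar d$ the average degree. In effect, the correlation between neighboring means must tend to one at a polynomial rate. When links are formed at random with only a preference for similar partners, this correlation stays away from one and can be small. The means may then be impossible to estimate, and it has been unclear how well the graph can be recovered.

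This paper answers that question for sparse latent position networks. The answer depends on $\lambda^2d$, where $\lambda$ is the neighbor correlation.

- If $\lambda^2d>1$ and the kernel is bounded, each covariance can be estimated at rate $n^{-1/2}$, even though $\lambda$ may tend to zero.
- If $\lambda^2d<1$, the optimal rate is a slower power of $n$, which we find exactly. For example, $\lambda^2d=1/9$ gives $n^{-1/3+o(1)}$.

The boundary is the Kesten–Stigum threshold known from community detection (Kesten and Stigum, 1966; Decelle et al., 2011). With many communities, unlimited computation can detect communities below that threshold (Banks et al., 2016). In the present problem the threshold limits all estimators.

Section 2 describes the model, the estimator and related work. Section 3 defines cohesion and states the error bounds. Section 4 discusses what remains open, and the appendices contain the proofs.

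## 2 Gaussian graphical model with weak network cohesion

### 2.1 Preliminaries

As in Li et al. (2020), the *network* links the $n$ observations and the *graph* links the $p$ variables. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\infty,\infty}$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest $\ell_1$ norm of a row. We write $(n)_k=n(n-1)\cdots(n-k+1)$. A *path* of length $k\ge0$ is a sequence $w=(i_0,\dots,i_k)$ of distinct nodes. Its edges are the pairs $\{i_{l-1},i_l\}$, whether or not they are present in the network. Constants $C$ may change from line to line, and $n$ is always sufficiently large.

### 2.2 The model

Let $U_1,\dots,U_n$ be unobserved i.i.d. traits on an arbitrary probability space. Inner products and $L^q$ norms of functions refer to their law. Let $W$ be a symmetric kernel with $0\le W\le B$, and let $Tg(u)=\mathbb E[W(u,U_1)g(U_1)]$. We normalize so that $\|T\|\le1$. Take $d,B\ge1$ with $dB\le n$, and put $\rho=d/n$.

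Given the traits, the entries $A_{ii'}$, $i<i'$, of the adjacency matrix and the rows of the data matrix $X\in\mathbb R^{n\times p}$ are all independent, with
$$A_{ii'}\sim\mathrm{Bernoulli}\big(\rho W(U_i,U_{i'})\big),\qquad X_{i\cdot}\sim\mathcal N\big(f(U_i),\Sigma\big).\tag{1}$$
We observe $(A,X)$. The trait distribution, $W$, $f=(f_1,\dots,f_p)$ and $\Sigma$ are unknown. No smoothness or rank condition is placed on $W$.

When $T1=1$, all nodes have expected degree about $d$. A centered eigenfunction of $T$ with eigenvalue $t$ is then a trait whose values at the two ends of an edge have correlation $t$. The results do not require $T1=1$.

The two-community model has $U_i=\pm1$ and $W(u,u')=1+\lambda uu'$. For $\lambda\le1/2$, the edges at a node carry information $O(\lambda^2d)$ about its label, even when all other labels are revealed. Thus the means cannot in general be estimated consistently when $\lambda^2d$ is bounded.

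### 2.3 Fitting the model

We use covariances between the endpoints of paths. Let $N_0=I/n$. For $k\ge1$, let $(N_k)_{ii'}$ be the number of paths of length $k$ from $i$ to $i'$ present in the network, divided by $(n)_{k+1}\rho^k$. For a real polynomial $P(t)=\sum_kc_kt^k$, set $N(P)=\sum_kc_kN_k$. Then
$$\mathbb E\big[X^TN(P)X\big]_{jj'}=P(0)\,\Sigma_{jj'}+\langle f_j,P(T)f_{j'}\rangle.$$
We therefore want $P(0)=1$, with $P$ small at the eigenvalues that carry the mean. The random error turns out to be governed by
$$\|P\|_\Omega=\max_{\zeta\in\Omega}|P(\zeta)|,\qquad\Omega=\{\zeta\in\mathbb C:|\zeta|\le d^{-1/2}\}\cup[-1,1].$$
The radius of this disc is the source of the threshold. Put
$$K=\lceil d\log^2n\rceil,\qquad\eta=B^6K^{10}\log(np)/\sqrt n.$$
Call $P$ *admissible* if $\deg P\le K$, $P(0)=1$ and $P\ge0$ on $[-1,1]$.

**Algorithm 1.** Input: $X$, $A$, $d$, $B$, and a bound $\bar k$ on $\|\Theta\|_{\infty,\infty}$.

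1. *Variance estimation.* For $y\in\mathbb R^n$, let $\hat s(y)$ be the positive part of
$$\inf_{P\text{ admissible}}\big\{y^TN(P)y+\eta\|P\|_\Omega\big\}.$$
2. *Covariance estimation.* Set $\hat\Sigma_{jj'}=\{\hat s(X_{\cdot j}+X_{\cdot j'})-\hat s(X_{\cdot j}-X_{\cdot j'})\}/4$.
3. *Inverse covariance estimation.* Let $\hat\Theta$ minimize $\|\Theta'\hat\Sigma-I\|_\infty$ over symmetric $\Theta'$ with $\|\Theta'\|_{\infty,\infty}\le\bar k$.

Every admissible polynomial has nonnegative bias. Step 1 thus selects the smallest of a family of upper confidence bounds, and needs no knowledge of the strength of cohesion. Step 3 is a variant of the estimator of Cai et al. (2011).

### 2.4 Related work

Le and Li (2022) define cohesion through the leading eigenvectors of the expected adjacency matrix, and Definition 1 below is a population version of that idea. Their model-free inference for regression requires average degree above $\sqrt n$. Auerbach (2022) and McFowland and Shalizi (2023) control for latent traits by learning individual positions or distances from the network. Starck (2025) treats sparse networks under homophily assumptions on link formation, and Egami and Tchetgen Tchetgen (2024) use other nodes' variables as negative controls. On a fixed network, Padilla (2024) estimates a noise variance by differencing when the total variation of the mean is small. We know of no published minimax result for the regime of bounded $\lambda^2d$.

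Several of the tools have a history. Self-avoiding paths were used to reach the Kesten–Stigum threshold by Massoulié (2014) and Mossel et al. (2018). Kong and Valiant (2018) combined path statistics with polynomial approximation to estimate a residual variance in regression. The duality between approximation and moment matching follows Lepski et al. (1999). Exponents obtained by analytic continuation appear in Polyanskiy et al. (2017) and Trefethen (2020). Our variance calculation starts from the decomposition of Janson and Nowicki (1991), and our integration by parts is in the spirit of the random walk expansion of Brydges et al. (1982).

The two main new steps are Lemmas 1 and 4. The first bounds the variance while preserving cancellation between paths of different lengths. The second allows two sparse network models to be compared in total variation all the way up to the threshold.

## 3 Theoretical properties

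### 3.1 Cohesion assumptions

Throughout, $J\subset\mathbb R\setminus\{0\}$ is a finite union of nondegenerate closed intervals, possibly unbounded.

**Definition 1 (A cohesive function).** A function is *$J$-cohesive* if it lies in the span of the eigenfunctions of $T$ whose eigenvalues $t$ satisfy $t\sqrt d\in J$.

The main example is $J=[z,\infty)$ with $z=\lambda\sqrt d$. It says that every component of the function has neighbor correlation at least $\lambda$. The choice $J=\{x:|x|\ge z\}$ also allows traits on which neighbors tend to differ.

Fix $\bar k\ge2$. Let $\mathcal M(J)$ be the class of models (1), for given $n,p,d,B$, in which every $f_j$ is $J$-cohesive and
$$\|f_j\|_2\le1,\qquad\|\Sigma\|\le\bar k,\qquad\|\Theta\|_{\infty,\infty}\le\bar k.$$

**Definition 2 (The cohesion exponent).** Regard $J$ as a subset of the complex plane. Let $\omega$ be the probability that Brownian motion started at $0$ hits $J$ before the unit circle. The *cohesion exponent* is $\gamma=\gamma(J)=(1-\omega)/2$.

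**Proposition 1.** We have $0<\gamma\le1/2$, and $\gamma=1/2$ if and only if $J\cap(-1,1)=\emptyset$. For $0<z\le1$,
$$\gamma\big([z,\infty)\big)=\frac2\pi\arctan\sqrt z,\qquad\gamma\big(\{|x|\ge z\}\big)=\frac2\pi\arctan z.$$

### 3.2 Covariance and inverse covariance error bounds

**Theorem 1 (Upper bound).** Fix $J$ and $0<\varepsilon<2\gamma$, and suppose $\eta\le1$. Uniformly over $\mathcal M(J)$, with probability $1-O(1/\log n)$,
$$\|\hat\Sigma-\Sigma\|_\infty\le\inf_{P\text{ admissible}}\Big\{\max_j\langle f_j,P(T)f_j\rangle+\eta\|P\|_\Omega\Big\}\le C\eta^{2\gamma-\varepsilon}\tag{2}$$
and $\|\hat\Theta-\Theta\|_\infty\le2\bar k^2\|\hat\Sigma-\Sigma\|_\infty$. The constants depend only on $J$, $\varepsilon$ and $\bar k$.

If $d$, $B$ and $\log p$ are $n^{o(1)}$, then $\eta=n^{-1/2+o(1)}$ and the error is at most $n^{-\gamma+o(1)}$. No irrepresentability condition is needed.

Algorithm 1 uses only second moments of $X$ along paths. The next theorem shows that no other use of the data improves the exponent.

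**Theorem 2 (Lower bound).** Fix $J$ and $\varepsilon>0$. There is a constant $C_*$ with the following property. Suppose
$$p\ge2,\qquad2\le B\le n^{1/4},\qquad C_*\Big(\frac{\log n}{\log B}\Big)^2\le d\le n^{1/4}.$$
Then $\mathcal M(J)$ contains two models with the same trait distribution and kernel such that:

1. the first has $\Theta=I$;
2. the graph of the second has one edge, with $|\Theta_{12}|\ge n^{-\gamma-\varepsilon}$;
3. the total variation distance between the two laws of $(A,X)$ tends to zero.

Let $e_n$ be the infimum of all $e$ for which some estimator has $\|\hat\Theta-\Theta\|_\infty\le e$ with probability at least $2/3$ throughout $\mathcal M(J)$. The two theorems immediately give the main result.

**Corollary 1 (The minimax exponent).** Let $p,B\ge2$. Suppose that $d$, $B$ and $\log p$ are $n^{o(1)}$, and that $\sqrt d\log B/\log n\to\infty$. Then
$$e_n=n^{-\gamma(J)+o(1)}.$$
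Suppose also that all edges have strength at least $n^{-\beta}$. If $\beta<\gamma$, thresholding $\hat\Theta$ at $n^{-\beta}/2$ recovers the graph with probability tending to one. If $\beta>\gamma$, every procedure has worst-case error probability at least $1/2-o(1)$.

**Remark 1.** The corollary covers bounded kernels when $d\gg\log^2n$. It covers every diverging $d=n^{o(1)}$ if we take $B=\max(2,n^{d^{-1/4}})$. The theorems also apply at constant degree. With $B=n^\kappa$, $\kappa$ small and $d$ a sufficiently large constant, they determine the exponent to any prescribed accuracy.

The proof of Theorem 2 uses $O(\log n)$ Gaussian traits. That many are necessary, which explains why the transition is not seen in a fixed block model.

**Corollary 2 (Few traits).** In Theorem 1, suppose $f_1,\dots,f_p$ together involve at most $L\le\log n$ distinct eigenvalues. Then $\|\hat\Sigma-\Sigma\|_\infty\le C^L\eta$ on the same event. This bound is $n^{o(1)}\eta$ when $L=o(\log n)$.

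### 3.3 An oracle property above the threshold

Above the threshold, the factor $n^{o(1)}$ can be removed for individual entries. Let $S$ be the sample covariance matrix computed with the true means $f(U_i)$.

**Theorem 3.** Fix $z_0>1$ and let $d,B=n^{o(1)}$. There is a polynomial $P$, depending only on $n,d,z_0$, such that $\tilde\Sigma=X^TN(P)X$ satisfies
$$n\,\mathbb E(\tilde\Sigma_{jj'}-S_{jj'})^2\le\frac{CB^2z^4}{(z^2-1)^3}+o(1),$$
uniformly over $j,j'$, $z\ge z_0$ and $\mathcal M(\{|x|\ge z\})$. Here $C$ depends only on $\bar k$.

For bounded kernels, $\tilde\Sigma_{jj'}$ is therefore $\sqrt n$-consistent whenever $\lambda^2d$ is bounded below by a constant greater than one. If $\lambda^2d\to\infty$, however slowly, it is asymptotically equivalent to $S_{jj'}$. For fixed $p$, the usual confidence intervals for $\Theta$, computed from $\tilde\Sigma^{-1}$, are then valid and asymptotically as short as with known means.

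## 4 Discussion

Estimating a graph requires much less cohesion than estimating the means. A neighbor correlation just above $d^{-1/2}$ already gives the parametric rate. Below that level, the problem amounts to analytic continuation across the disc of radius $d^{-1/2}$, and harmonic measure gives the exact loss. The same exponent holds for the regression coefficients $-\Theta_{jj'}/\Theta_{jj}$. It thus also describes how well a sparse network can remove latent homophily from a linear regression in model (1).

Three questions remain open. First, we have not determined the exact exponent at a fixed degree, where statistics based on trees might improve on paths. Second, the factors hidden in $n^{o(1)}$ are not optimized, and the stated $\eta$ is too conservative for practical use. Third, we do not give a polynomial-time algorithm for growing $d$. For bounded $d$, the proof of Theorem 1 needs only paths of length $O(\log n)$, which can be listed in expected polynomial time.

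## Appendix A. Proofs

**Proof of Proposition 1.** Brownian motion from $0$ avoids $J$ until it leaves the disc with positive probability. It also hits any nondegenerate subinterval of $(-1,1)$ before leaving with positive probability. This proves the first claim.

For $z<1$, put $s=(1-z)/(1+z)$. The function
$$\frac2\pi\operatorname{Re}\arccos\Big(s\,\frac{1+\zeta}{1-\zeta}\Big)$$
is bounded and harmonic on the unit disc with $[z,1)$ removed. Apart from the point $1$, its boundary values are $1$ on the circle and $0$ on the slit. Hence $2\gamma=(2/\pi)\arccos s=(4/\pi)\arctan\sqrt z$. The second formula follows by composing with $\zeta\mapsto\zeta^2$. ∎

### A.1 The variance of path statistics

Inside a matrix product, a function $g$ stands for the vector $(g(U_i))_{i\le n}$.

**Lemma 1.** Let $\deg P\le K$ and $|g|,|g'|\le1$. There is an absolute constant $C_1$ such that, if $\vartheta=C_1B^4K^{13}/n\le1/2$, then $Y=g^TN(P)g'$ satisfies
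$$\mathbb EY=\langle g,P(T)g'\rangle,\qquad\operatorname{Var}Y\le2\vartheta\|P\|_\Omega^2.$$

**Proof.** The formula for the mean holds because the nodes of a path are distinct.

*Orthogonal decomposition.* Write $A_e/\rho=W_e+\xi_e$, where $W_e=W(U_i,U_{i'})$ for $e=\{i,i'\}$. Expanding gives $Y=\sum_H\xi_HY_H$, where $H$ ranges over edge sets, $\xi_H=\prod_{e\in H}\xi_e$, and
$$Y_H=\sum_k\frac{c_k}{(n)_{k+1}}\sum_{w=(i_0,\dots,i_k)\supseteq H}g(U_{i_0})g'(U_{i_k})\prod_{e\in w\setminus H}W_e.$$
Given the traits, the $\xi_H$ are orthogonal. Their conditional second moments depend only on the nodes of $H$ and are at most $\beta_H=\prod_{e\in H}(W_e/\rho)$.

Let $\mathbb E_i$ integrate out $U_i$. Apply the Hoeffding decomposition to $Y_H$ in the traits of the nodes outside $H$. The component indexed by a set $V$ of such nodes is $\prod_{i\in V}(1-\mathbb E_i)G_{H,V}$. Here $G_{H,V}$ is the part of $Y_H$ coming from paths through every node of $V$, with the traits outside $H$ and $V$ integrated out. Indeed, $1-\mathbb E_i$ annihilates every path that misses $i$. Since these operators are orthogonal projections,
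$$\operatorname{Var}Y\le\sum_{(H,V)\ne(\emptyset,\emptyset)}\mathbb E\big[\beta_HG_{H,V}^2\big].\tag{3}$$

*Summing over path lengths.* A contributing pair $(H,V)$ consists of $r\ge1$ disjoint segments: the components of $H$, which are paths, and the single nodes of $V$. If $H$ has $h$ edges, the segments have $h+r\le K+1$ nodes.

A path through them visits them in one of at most $r!2^r$ orders and orientations. Fix one, and let $a_j,b_j$ be the traits at the first and last node of the $j$th segment. The path has $l_0\ge0$ edges before the first segment, $l_1,\dots,l_{r-1}\ge1$ edges between segments, and $l_r\ge0$ edges after the last. Its length is $k=h+\sum_jl_j$.

The remaining nodes can be chosen in $(n)_{k+1}/(n)_{h+r}$ ways. Hence this order contributes to $G_{H,V}$ exactly $1/(n)_{h+r}$ times
$$\sum_{l_0,\dots,l_r}c_{h+l_0+\dots+l_r}\,T^{l_0}g(a_1)\prod_{j=1}^{r-1}W^{(l_j)}(b_j,a_{j+1})\;T^{l_r}g'(b_r),\tag{4}$$
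where $W^{(l)}$ is the kernel of $T^l$. By Cauchy's formula for $c_k$, the sum (4) equals
$$\frac1{2\pi i}\oint_{|\zeta|=2}\frac{P(\zeta)}{\zeta^{h+1}}\,g_\zeta(a_1)\prod_{j=1}^{r-1}W_\zeta(b_j,a_{j+1})\;g'_\zeta(b_r)\,d\zeta,$$
where, with bilinear inner products,
$$g_\zeta(u)=g(u)+\langle W(u,\cdot),(\zeta-T)^{-1}g\rangle,$$
$$W_\zeta(u,u')=\zeta^{-1}\big\{W(u,u')+\langle W(u,\cdot),(\zeta-T)^{-1}W(\cdot,u')\rangle\big\}.$$

The integrand is analytic outside $[-1,1]$. Move the contour to the boundary of the $K^{-2}$-neighborhood of $\Omega$, which has length at most $8\pi$. On it,
$$|\zeta|\ge d^{-1/2},\qquad|g_\zeta|,|g'_\zeta|\le2BK^2,\qquad|W_\zeta|\le2B^2K^3,\qquad|P(\zeta)|\le e\|P\|_\Omega.$$
Near the disc, the last bound follows from the maximum principle and $(1+\sqrt d/K^2)^K\le e$. Near the interval, it follows from Taylor's formula and Markov's inequality $\max_{[-1,1]}|P^{(j)}|\le K^{2j}\max_{[-1,1]}|P|$. Since $r!2^r\le(4K)^r$, we obtain
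$$|G_{H,V}|\le\frac{d^{h/2}(CB^2K^6)^r\|P\|_\Omega}{(n)_{h+r}}.$$

*Counting.* Because $\langle1,T^l1\rangle\le1$, we have $\mathbb E\beta_H\le(n/d)^h$. There are at most $(K+1)^r$ lists of segment lengths, and at most $(n)_{h+r}$ pairs $(H,V)$ for each. Also $(n)_{h+r}\ge n^{h+r}/2$, since $(K+1)^2\le n$. For $C_1$ large, it follows that
$$\text{the pairs with }r\text{ segments contribute at most }\vartheta^r\|P\|_\Omega^2\text{ to (3).}\tag{5}$$
Sum over $r\ge1$. ∎

### A.2 Construction of polynomials

Here we work in the rescaled variable $x=t\sqrt d$. Let $D$ be the closed unit disc.

**Lemma 2.** Let $F$ be continuous and compactly supported on $D\cup\mathbb R$, analytic inside $D$, and real on $\mathbb R$, with $F(0)=1$. For each $\varepsilon>0$ there is a constant $C$ such that, for every $d\ge1$, some real polynomial $q$ of degree at most $Cd$ has $q(0)=1$ and $|q-F|\le\varepsilon$ on $D\cup[-\sqrt d,\sqrt d]$.

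**Proof.** Choose $R\ge3$ so that $F$ vanishes for $|x|\ge R/3$. Mergelyan's theorem states that, on a compact set with connected complement, a continuous function that is analytic in the interior is a uniform limit of polynomials. Apply it on $D\cup[-R,R]$. Taking real parts of the coefficients and adjusting the constant term gives a real $q_0$ with $q_0(0)=1$ and error at most $\varepsilon/2$.

With $s=\lceil d\rceil$, define
$$\phi(x)=1-\Big(1-\frac{x^2}{R^2s}\Big)^s,\qquad H_m=(1-\phi^m)^{3^m}.$$
Then $H_m(0)=1$ and $0\le H_m\le1$ on $[-\sqrt d,\sqrt d]$. For complex $|x|\le R/3$, we have $|\phi|\le e^{1/9}-1<1/8$, so $H_m\to1$ uniformly there. For real $R\le|x|\le\sqrt d$, we have $0\le1-\phi\le e^{-x^2/R^2}<0.4$, so
$$H_m(x)\le m\,e^{-x^2/R^2}\exp\{-(3^m-1)0.6^m\}.$$
Thus $q_0H_m\to0$ uniformly on that range. Both limits are uniform in $d$. Take $q=q_0H_m$ with $m$ a large constant. ∎

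**Lemma 3.** For each $\varepsilon>0$ there are $a,C>0$ such that, for every $d\ge1$, some real polynomial $q$ of degree at most $Cd$ has $q(0)=1$ and
$$|q|\le e^{a(\omega+\varepsilon)}\ \text{ on }D\cup[-\sqrt d,\sqrt d],\qquad|q|\le e^{-a(1-\omega-\varepsilon)}\ \text{ on }J\cap[-\sqrt d,\sqrt d].$$

**Proof.** For $1<R<2$, let $J_R=(J\cap[-1,1])\cup\{x\in\mathbb R:2-R\le|x|\le1\}$. Let $\omega_R(\zeta)$ be the probability that Brownian motion from $\zeta$ hits $J_R$ before the circle of radius $R$. It equals $1$ on $J_R$. Since Brownian motion does not hit the points $\pm1$, we have $\omega_R(0)\to\omega$ as $R\downarrow1$. Fix $R$ with $\omega_R(0)<\omega+\varepsilon/4$.

The hitting probability of a compact set is the Green potential of its equilibrium measure (Mörters and Peres, 2010, Chapter 8). Thus, for a finite measure $\mu$ on $J_R$,
$$\omega_R(\zeta)=-\int\log|b_x(\zeta)|\,d\mu(x),\qquad b_x(\zeta)=\frac{R(\zeta-x)}{R^2-x\zeta}.$$
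Approximate $\mu$ weakly, as $a\to\infty$, by measures $a^{-1}\sum_j\delta_{x_j}$ on $J_R$. Put $b=\prod_jb_{x_j}$, so that $|b|\le1$ on $D$. The kernel $-\log|b_x(\zeta)|$ is nonnegative and jointly lower semicontinuous, and at $\zeta=0$ it is continuous in $x\in J_R$. Hence
$$-a^{-1}\log|b(0)|\to\omega_R(0),\qquad\liminf_{a\to\infty}\min_{J_R}\big(-a^{-1}\log|b|\big)\ge1.$$

For a large fixed $a$, the function $F=b/b(0)$ therefore satisfies the first bound on $D$ and the second on $J_R$, with $\varepsilon/2$ in place of $\varepsilon$. Extend it to real $|x|\ge1$ by $F(x)=F(\operatorname{sign}x)(2-|x|)_+$. The extension satisfies the second bound because $\pm1\in J_R$. Now apply Lemma 2 with a sufficiently small error. ∎

### A.3 Proof of the upper bound

**Proof of Theorem 1.** The condition $\eta\le1$ implies $\vartheta\le1/2$ for large $n$. Let $\varphi_1,\dots,\varphi_s$ be orthonormal eigenfunctions spanning the $J$-cohesive functions. Bessel's inequality for $W(u,\cdot)$ gives
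$$\sum_l\varphi_l(u)^2\le\frac{dB^2}{\operatorname{dist}(0,J)^2}\le B^2K,\qquad\text{and so}\quad s\le B^2K.\tag{6}$$
Writing $N=N(P)$, define
$$\Delta(P)=\Big\|\big(\varphi_l^TN\varphi_{l'}-\langle\varphi_l,P(T)\varphi_{l'}\rangle\big)_{l,l'}\Big\|_F+\Big(\sum_l\|N\varphi_l\|^2\Big)^{1/2}+\|N\|_F.$$

Append an independent random sign $\epsilon_i$ to each trait, leaving $W$ unchanged. Then
$$\mathbb E\|Ng\|^2=\operatorname{Var}(\epsilon^TNg),\qquad\mathbb E\|N\|_F^2=\tfrac12\operatorname{Var}(\epsilon^TN\epsilon)+P(0)^2/n.$$
Lemma 1 and (6) thus control all three terms, and give $\mathbb E\Delta(P)\le CB^6K^{17/2}n^{-1/2}\|P\|_\Omega$.

By Auerbach's lemma, the real polynomials of degree at most $K$ have a basis $P_0,\dots,P_K$ with $\|P_k\|_\Omega=1$ in which every coordinate of $P$ is at most $\|P\|_\Omega$ in absolute value.

For $v=e_j\pm e_{j'}$, write $y=Xv=g+\sigma Z$. Here $g$ is cohesive, $\|g\|_2\le2$, $\sigma^2=v^T\Sigma v\le4\bar k$, and $Z$ is standard Gaussian and independent of $(A,U)$. The error is
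$$y^TNy-\sigma^2P(0)-\langle g,P(T)g\rangle=\big(g^TNg-\langle g,P(T)g\rangle\big)+2\sigma Z^TNg+\sigma^2(Z^TNZ-\operatorname{tr}N).$$
Condition on $(A,U)$ and apply the Gaussian and Hanson–Wright tail bounds. With probability at least $1-1/n$, the error for $P_k$ is at most $C\log(np)\Delta(P_k)$ in absolute value, for all $k$ and $v$. The error is linear in $P$. Applying Markov's inequality to $\sum_k\Delta(P_k)$, we find that with probability at least $1-1/n-CK^{-1/2}$,
$$\big|y^TN(P)y-\sigma^2P(0)-\langle g,P(T)g\rangle\big|\le\eta\|P\|_\Omega$$
for all $v$ and all $P$ of degree at most $K$.

For admissible $P$, the operator $P(T)$ is positive semidefinite. On this event, therefore,
$$0\le\hat s(y)-\sigma^2\le4\max_j\langle f_j,P(T)f_j\rangle+2\eta\|P\|_\Omega.$$
This proves the first inequality in (2).

For the second, take $q$ from Lemma 3 and set $P(t)=q(t\sqrt d)^{2m}$, with $m=\lceil\log(1/\eta)/(2a)\rceil$. Its degree is $O(d\log n)$, so it is admissible. Both terms in (2) are at most $C\eta^{1-\omega-\varepsilon}=C\eta^{2\gamma-\varepsilon}$.

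Finally, let $\delta=\|\hat\Sigma-\Sigma\|_\infty$. Since $\Theta$ is feasible in Step 3, $\|\hat\Theta\hat\Sigma-I\|_\infty\le\bar k\delta$. Hence $\|\hat\Theta\Sigma-I\|_\infty\le2\bar k\delta$. Multiplying on the right by $\Theta$ gives the last claim. ∎

**Proof of Corollary 2.** If $t_1,\dots,t_L$ are the eigenvalues, use
$$P(t)=\prod_{l=1}^L\big\{(1-t/t_l)^2(1-t^2)^{\lceil d\rceil}\big\}$$
in (2). It is admissible and has zero bias. Each factor is bounded on the disc in $\Omega$, and is at most $(1+C|t|\sqrt d)^2e^{-dt^2}$ on $[-1,1]$. So $\|P\|_\Omega\le C^L$. ∎

### A.4 Integration by parts along paths

Let $d\ge2$ and $|x_1|,\dots,|x_L|\le x_0<1$, and put $\theta_l=x_l/\sqrt d$. Take $U_i\sim\mathcal N(0,I_L)$ and the Mehler kernel
$$W_0(u,u')=\prod_{l=1}^L(1-\theta_l^2)^{-1/2}\exp\Big\{\frac{2\theta_lu_lu'_l-\theta_l^2(u_l^2+u_l'^2)}{2(1-\theta_l^2)}\Big\}.$$
Its operator $T_0$ has norm one, with $T_01=1$ and $T_0u_l=\theta_lu_l$. Direct differentiation gives
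$$\partial_{u_l}W_0=\theta_l\,(u'_l-\partial_{u'_l})W_0.\tag{7}$$
For $q\ge1$ and $d\ge2q^2$, a Gaussian integral gives
$$\|W_0\|_q^q=\prod_l(1-\theta_l^2)^{-(q-1)/2}\big(1-(q-1)^2\theta_l^2\big)^{-1/2}\le e^{q^2L/d}.\tag{8}$$

We first work with conditionally independent edge counts $\tilde A_e\sim\mathrm{Poisson}(\Lambda_e)$, where $\Lambda_{ii'}=\rho W_0(U_i,U_{i'})$. For a path $w$, put $\Lambda_w=\prod_{e\in w}\Lambda_e$ and $\chi_w=\prod_{e\in w}(\tilde A_e-\Lambda_e)$. Let $(M_k)_{ii'}$ be the sum of $\chi_w$ over all paths of length $k$ from $i$ to $i'$. In particular, $M_0=I$.

Distinct paths from $i$ to $i'$ give orthogonal terms, and $\mathbb E\chi_w^2=\mathbb E\Lambda_w=\rho^k$. Thus, for real numbers $m_k$,
$$\mathbb E\Big\|\sum_{k\ge1}m_kd^{-k/2}M_k\Big\|_F^2\le n\sum_{k\ge1}m_k^2.\tag{9}$$

**Lemma 4.** For each $l$ there is a random vector $R^{(l)}$, with $\mathbb E\|R^{(l)}\|^2\le C(x_0)\|W_0\|_4^2$, having the following property. Let $y_i=\sum_la_lU_{il}$ for arbitrary real $a_1,\dots,a_L$. Let $\psi=\psi(y,\tilde A)$ be bounded and smooth in $y$, with bounded gradient. Then, for every $i$,
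$$\mathbb E[U_{il}\psi]=a_l\sum_{k\ge0}\theta_l^k\,\mathbb E\big[(M_k\nabla_y\psi)_i\big]+\mathbb E\big[R_i^{(l)}\psi\big].$$

**Proof.** Fix $l$, write $\theta=\theta_l$, and let $\mathcal D_i$ denote the total derivative in $U_{il}$. Let $\Psi(y,\Lambda)$ be the expectation of $\psi$ over the Poisson counts. Write $\partial_e=\partial/\partial\Lambda_e$ and $\partial_w=\prod_{e\in w}\partial_e$. These derivatives of $\Psi$ are bounded, since they are expectations of finite differences of $\psi$.

Applying $\Lambda_e\partial_e$ or $\Lambda_e^2\partial_e^2$ to $\Psi$ inserts into the expectation the factor
$$\tilde A_e-\Lambda_e\qquad\text{or}\qquad(\tilde A_e-\Lambda_e)^2-\tilde A_e,\tag{10}$$
respectively. Given the traits, these two factors are centered and orthogonal, with variances $\Lambda_e$ and $2\Lambda_e^2$.

For $w=(i_0,\dots,i_k)$, define $\mathcal I(w)=\mathbb E[\Lambda_w\mathcal D_{i_k}\partial_w\Psi]$. Gaussian integration by parts gives $\mathbb E[U_{il}\psi]=\mathcal I((i))$. By the chain rule,
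$$\mathcal I(w)=a_l\,\mathbb E[\chi_w\partial_{y_{i_k}}\psi]+\sum_{m\ne i_k}\mathbb E\big[\Lambda_w(\mathcal D_{i_k}\Lambda_{i_km})\,\partial_{i_km}\partial_w\Psi\big].$$
There are two kinds of terms in the sum.

If $m$ is not on $w$, then $\Lambda_w$ does not involve $U_m$. By (7) and integration by parts in $U_{ml}$, the term equals $\theta\,\mathcal I((w,m))$.

If $m$ is on $w$, the term equals $\mathbb E[s_{i_km}\chi_{w,m}\psi]$, where
$$s_{i_km}=\mathcal D_{i_k}\log\Lambda_{i_km}=\frac{\theta(U_{ml}-\theta U_{i_kl})}{1-\theta^2}.$$
Here $\chi_{w,m}$ is the product of the factors (10) over the multigraph formed by $w$ and the extra edge $\{i_k,m\}$. The second factor is used for the doubled edge when $m=i_{k-1}$.

The recursion ends because a path has at most $n$ nodes. It yields the stated identity with
$$R_i^{(l)}=\sum_{k\ge1}\theta^k\sum_{w=(i,i_1,\dots,i_k)}\ \sum_{m\in w,\,m\ne i_k}s_{i_km}\chi_{w,m}.$$

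Each multigraph in this sum is a tail starting at $i$ followed by one cycle. It arises from at most two pairs $(w,m)$, one for each direction around the cycle. Different multigraphs give conditionally orthogonal terms, and $\mathbb E[\chi_{w,m}^2\mid U]\le2\Lambda_w\Lambda_{i_km}$.

Let $c$ be the distance from $m$ to $i_k$ along $w$. Integrating out the other nodes and using Hölder's inequality gives
$$\mathbb E[s_{i_km}^2\Lambda_w\Lambda_{i_km}]\le\rho^{k+1}\|s_{i_km}^2\|_4\,\|W_0\|_4\,\|W_0^{(c)}\|_2\le C\rho^{k+1}\theta^2\|W_0\|_4^2,$$
because $\|W_0^{(c)}\|_2\le\|W_0\|_2\le\|W_0\|_4$. There are at most $kn^k$ pairs $(w,m)$ with $w$ of length $k$. Therefore
$$\mathbb E\big(R_i^{(l)}\big)^2\le\frac Cn\|W_0\|_4^2\sum_{k\ge1}k(\theta^2d)^{k+1}.$$
The series converges since $\theta^2d\le x_0^2<1$. Summing over $i$ gives the bound.

To justify the integrations by parts, note that every integrand is bounded by a polynomial in the traits times a product of intensities along a path, possibly with one closing edge. A path product is proportional to a Gaussian likelihood ratio. The same Hölder bound handles the closing edge. ∎

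### A.5 Proof of the lower bound

**Lemma 5.** Let $I\subset(-1,1)\setminus\{0\}$ be a nonempty finite union of compact intervals. Let $\omega_I$ be the probability that Brownian motion from $0$ hits $I$ before the unit circle. For $0<\alpha\le\tau$ and an integer $m\ge1$, there is a signed measure $\nu$ with at most $m+2$ atoms in $I$ such that
$$|\nu|(I)\le\tau,\qquad\Big|\int x^kd\nu\Big|\le\alpha\quad(1\le k\le m),\qquad\nu(I)\ge\tfrac12\tau^{\omega_I}\alpha^{1-\omega_I}.$$

**Proof.** The moment vectors of measures with $|\nu|(I)\le\tau$ form the convex hull of $\{\pm\tau(1,x,\dots,x^m):x\in I\}$. This set is compact, and by Carathéodory's theorem each of its points is realized with at most $m+2$ atoms.

By the minimax theorem, the largest $\nu(I)$ under the first two constraints is
$$\inf_{c\in\mathbb R^m}\Big\{\tau\max_I|P_c|+\alpha\|c\|_1\Big\},\qquad P_c(x)=1+\sum_{k=1}^mc_kx^k.$$
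It is at least $\alpha$, since a point mass of size $\alpha$ is feasible. If $v$ is the expression in braces, then $|P_c|\le v/\tau$ on $I$, and $|P_c|\le1+v/\alpha\le2v/\alpha$ on the unit circle. Subharmonicity of $\log|P_c|$ gives
$$1=P_c(0)\le(v/\tau)^{\omega_I}(2v/\alpha)^{1-\omega_I},$$
which proves the claim. ∎

**Proof of Theorem 2.** It suffices to take $\varepsilon<1$ and obtain edge strength $n^{-\gamma-2\varepsilon}$. Put $v=(e_1+e_2)/\sqrt2$. We compare $\Sigma=I$ with $\Sigma=I+\delta vv^T$, where $0<\delta\le1$. Both satisfy the norm constraints, and the second has a single edge with $|\Theta_{12}|\ge\delta/4$. The means will be multiples of $v$, so $(A,Xv)$ is sufficient for distinguishing the models.

If $\gamma=1/2$, take $W=1$, $f=0$ and $\delta=n^{-1/2-\varepsilon}$. The Kullback–Leibler divergence is $O(n\delta^2)\to0$. Assume from now on that $\gamma<1/2$.

*Step 1: the spectrum.* Points are polar for planar Brownian motion. We can therefore choose $I$ in the interior of $J\cap(-1,1)$ with $\omega_I\ge\omega-\varepsilon$. Let $x_0=\max_I|x|$. Apply Lemma 5 with
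$$\tau=n^{-\varepsilon},\qquad\alpha=n^{-1/2-\varepsilon},\qquad m=\lceil\log n/\log(1/x_0)\rceil.$$
This gives $\nu$ with nonzero masses $\nu_l$ at points $x_l$, for $l\le L=O(\log n)$. Put $\delta=\sum_l\nu_l$ and $m_k=\sum_l\nu_lx_l^k$. Then
$$4n^{-\gamma-2\varepsilon}\le\delta\le1,\qquad n\sum_{k\ge1}m_k^2\le nm\alpha^2+\frac{nx_0^{2m}}{1-x_0^2}\to0.\tag{11}$$

Use these $x_l$ in Section A.4. Set $q=2+4\log n/\log B$, so that $q\ge4$ and $q^2/d\le25/C_*$. For $C_*$ large, (8) gives
$$\|W_0\|_q^q\le n^\varepsilon,\qquad\|W_0\|_4\le n^{\varepsilon/4},\qquad\mathbb E\big[W_0^2\,1\{W_0>B\}\big]\le n^{\varepsilon-4}.\tag{12}$$

*Step 2: interpolation.* For $0\le s\le1$, let
$$a_l(s)=\big((1-s)\nu_l^++s\nu_l^-\big)^{1/2},\qquad g_s(u)=\sum_la_l(s)u_l,\qquad\sigma_s^2=1+s\delta.$$
Let $\mathbb P_s$ be the law of $(g_s+\sigma_sZ,\tilde A)$, where $Z\sim\mathcal N(0,I_n)$ is independent of everything else.

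For a test $0\le\phi\le1$, put $\phi_s(y,\tilde A)=\mathbb E_Z\phi(y+\sigma_sZ,\tilde A)$. Bessel's inequality for Hermite polynomials gives $\|\nabla\phi_s\|\le1$ and $\|\nabla^2\phi_s\|_F\le\sqrt2$. For $0<s<1$,
$$\frac d{ds}\int\phi\,d\mathbb P_s=\sum_la_l'(s)\sum_i\mathbb E[U_{il}\,\partial_{y_i}\phi_s]+\frac\delta2\,\mathbb E\operatorname{tr}\nabla^2\phi_s.$$
Apply Lemma 4 with $\psi=\partial_{y_i}\phi_s$, and use $a_la_l'=-\nu_l/2$. The paths of length zero cancel the trace term exactly. The derivative becomes
$$-\frac12\,\mathbb E\Big\langle\sum_{k\ge1}m_kd^{-k/2}M_k,\ \nabla^2\phi_s\Big\rangle+\sum_la_l'(s)\,\mathbb E\langle R^{(l)},\nabla\phi_s\rangle.$$
Now $\sum_l\int_0^1|a_l'|\,ds=\sum_l|\nu_l|^{1/2}\le\sqrt{L\tau}$. By (9), (11) and (12),
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\Big(n\sum_{k\ge1}m_k^2\Big)^{1/2}+C\sqrt{L\tau}\,\|W_0\|_4\to0.\tag{13}$$

*Step 3: passing to the class $\mathcal M(J)$.* Define
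$$W=\min\big\{B,\ (1-e^{-\rho W_0})/\rho\big\}.$$
Since $0\le W\le W_0$, its operator satisfies $\|T\|\le1$. Given the traits, a network $A$ with kernel $W$ can be coupled with the indicators $1\{\tilde A_e\ge1\}$. They differ with probability at most $n^2\rho\,\mathbb E[W_01\{W_0>B\}]$, which tends to zero by (12).

Moreover, $0\le W_0-W\le\rho W_0^2+W_01\{W_0>B\}$. So (12) gives $\|T-T_0\|\le2d\,n^{\varepsilon/2-1}$.

Let $\Pi$ be the orthogonal projection onto the $J$-cohesive functions for $T$. The set $I$ is at positive distance from $\mathbb R\setminus J$. By the spectral theorem,
$$\|u_l-\Pi u_l\|_2\le C\sqrt d\,\|(T-\theta_l)u_l\|_2\le Cd^{3/2}n^{\varepsilon/2-1}.$$
Since $\sum_la_l(s)\le\sqrt{L\tau}$ and $d\le n^{1/4}$,
$$\sqrt n\,\|g_s-\Pi g_s\|_2\le C\sqrt L\,d^{3/2}n^{-1/2}\to0.$$
The left side bounds the change in total variation when the Gaussian mean $g_s$ is replaced by $\Pi g_s$. Also $\|\Pi g_s\|_2^2\le\tau\le1$.

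For $s=0,1$, take the kernel $W$, the mean $f=(\Pi g_s)v$ and the covariance $\Sigma=I+s\delta vv^T$. Both models lie in $\mathcal M(J)$. By (13) and the two approximations above, their total variation distance tends to zero. ∎

## Appendix B. Oracle covariance estimation above the threshold

**Proof of Theorem 3.** *The polynomial.* Let $z_1=(1+z_0)/2$. Let $F$ equal $1$ on $D$, vanish for real $|x|\ge z_1$, and be linear in between. Lemma 2 gives a polynomial $q$ within $1/10$ of $F$.

The map $\Phi(w)=3w^2-2w^3$ sends $[-1/2,3/2]$ into $[0,1]$. It satisfies $1-\Phi(w)=\Phi(1-w)$, and $|\Phi(w)|\le4|w|^2$ for complex $|w|\le1/2$. Apply it to $q$ a total of $\lceil\log_2(2\log n)\rceil$ times. The result is a polynomial $Q$ of degree $O(d\log^{1.6}n)\le K$, with $Q(0)=1$ and
$$|Q-1|\le1/n\ \text{ on }D,\qquad|Q(x)|\le1/n\ \text{ for real }z_1\le|x|\le\sqrt d.$$
Put $P(t)=Q(t\sqrt d)$. Then $\|P\|_\Omega\le2$.

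*Reduction to three variances.* By polarization, it suffices to treat $y=g+\sigma Z$ as in Section A.3. The matrix $N(P)-I/n=N(P-1)$ has zero diagonal. With the random signs $\epsilon$ of that section,
$$\begin{aligned}\mathbb E\big(y^TN(P)y-\sigma^2\|Z\|^2/n\big)^2={}&\langle g,P(T)g\rangle^2+\operatorname{Var}(g^TN(P)g)\\&+4\sigma^2\operatorname{Var}(\epsilon^TN(P)g)+\sigma^4\operatorname{Var}(\epsilon^TN(P-1)\epsilon).\end{aligned}$$
The first term is $O(n^{-2})$. Bound each variance by (3). By (5) and (6), pairs with two or more segments contribute $n^{-2+o(1)}$. It remains to treat a single segment with $h$ edges.

*A single segment.* Expand the two endpoint functions in eigenfunctions of $T$, noting that $T\epsilon=0$. For rescaled eigenvalues $x,x'$, formula (4) multiplies the product of the corresponding components by $d^{h/2}\Gamma_h(x,x')$, where
$$\Gamma_h(x,x')=\frac1{2\pi i}\oint_{|\zeta|=2\sqrt d}\frac{Q(\zeta)\,\zeta^{1-h}}{(\zeta-x)(\zeta-x')}\,d\zeta.$$

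In the last variance, $Q$ is replaced by $Q-1$ and $x=x'=0$, so $|\Gamma_h|\le1/n$.

In the other two, $|x'|\ge z$, and either $x=0$ or $|x|\ge z$. We may assume $z\le\sqrt d$, since otherwise $g=0$. Shrink the contour to the unit circle. Markov's inequality gives $|Q'|\le C(z_0)K^2/n$ on the intervals $z_1\le|x|\le\sqrt d$. The residues crossed sum to a divided difference of $Q(\zeta)\zeta^{1-h}$, or to $Q(x')x'^{-h}$ when $x=0$, and are therefore $O(K^3/n)$.

On the unit circle, replacing $Q$ by $1$ costs $O(1/n)$. What remains is the residue at zero. It vanishes for $h=0$, and for $h\ge1$ it equals
$$-x'^{-h}\quad\text{if }x=0,\qquad\sum_{l=1}^{h-1}x^{-l}x'^{-(h-l)}\quad\text{if }x\ne0.$$
In every case, then,
$$|\Gamma_h|\le hz^{-h}+O(K^3/n).$$

By (6), the terms with $h=0$ contribute $o(1/n)$. For $h\ge1$ there are $(n)_{h+1}/2$ segments, each with two orientations. Integrating $\beta_H$ over the interior nodes gives $\rho^{-h}W^{(h)}\le\rho^{-h}B^2$. Products of eigenfunctions at the two endpoints are orthonormal. Hence these segments contribute at most $CB^2n^{-1}\sup|\Gamma_h|^2$ to (3).

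Summing over $1\le h\le K$ and using $\sum_{h\ge1}h^2z^{-2h}\le2z^4/(z^2-1)^3$ completes the proof. ∎
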